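# On the cost of reusing controls when matching on Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sävje (2022) showed that matching without replacement is generally inconsistent when propensity scores exceed one half, and suggested letting each control be used up to $k$ times. This paper determines how far that remedy can be taken when units are matched on a Gaussian curve with polynomially decaying eigenvalues. Take a Brownian covariate, the $L^2$ distance, and a randomized experiment with treatment probability below one half. The worst-case bias of optimal matching over Lipschitz outcome functions then has exact order $\{\log(1+k)\}^{3/8}/(\log n)^{7/8}$ for all $1\le k\le n$, so the order is smallest without replacement. If continuity is dropped, the estimator is consistent for all square-integrable outcomes exactly when the limit is bounded in probability and eventually reaches the largest treatment odds. No limit fixed in advance does this for all populations with overlap, but a limit chosen from the data does.

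## 1 Introduction

A matching design must say how often a control may be used. The usual view is that reuse lowers bias, because it gives closer matches, and that the price is paid in variance (Dehejia & Wahba, 2002). Sävje (2022) gave this view strong support. When each control is used once, regions with propensity scores above one half run out of controls, and the bias generally does not vanish. His supplement proposes an intermediate design in which a control may be used $k$ times, which should move the threshold to $k/(k+1)$. The natural next step is to let $k$ grow slowly with the sample size, so that the threshold disappears.

This paper shows that this step can fail. The covariate is a Gaussian curve with polynomially decaying eigenvalues, such as a Brownian path, and units are matched on the distance between their curves. Some controls have unusually smooth curves and are therefore unusually close to all other units. The more reuse a design allows, the more of the matched sample these controls make up.

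There are two results. Proposition 1 concerns Lipschitz outcome functions in a randomized experiment with more controls than treated units. It gives matching upper and lower bounds on the worst-case bias for every limit $k$, and the order of the bias increases with $k$. Proposition 2 drops continuity, allows confounding, and characterizes the limits that give consistency. A limit that diverges, however slowly, makes the estimator inconsistent for some binary outcome.

Earlier results on the bias concern finite-dimensional covariates. With $d$ covariates and smooth outcomes, the bias is of order $n^{-2/d}$ with replacement (Abadie & Imbens, 2006). Following work by Guo and Rothenhäusler (2023), Jin (2026) found the same scale, up to logarithms, for quadratic matching without replacement when propensity scores stay below one half. Conditional on the covariates, nearest neighbor matching with replacement minimizes the worst-case Lipschitz bias (Armstrong & Kolesár, 2021). There the outcome function may depend on the sampled covariates. Here, as in Sävje (2022), the population is fixed before the sample is drawn, and the ranking is reversed.

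Points that are the nearest neighbor of many others are known as hubs (Radovanović et al., 2010). It is also known that the density theorem can fail for Gaussian measures (Preiss, 1981), and that this can make nearest neighbor methods inconsistent (Cérou & Guyader, 2006). A recent preprint ties the failure to a condition on the spectrum (arXiv:2612.15441). I therefore do not claim inconsistency under unlimited reuse as new. Those arguments rest on averages over small balls, which do not describe a matching in which treated units compete for controls. The contributions here are the exact order of the bias at every limit and the failure of every diverging limit.

## 2 Illustration

Suppose one third of the units are treated at random. The covariate is the answer to a question with so many possible answers that no two sampled units give the same one, except that $1\%$ leave it blank. Different answers are at distance one, and a blank is at distance one half from every answer. An optimal matching uses the blank controls as often as it may. Blanks then make up about a share $\min(1,0.02k)$ of the matches, against $0.01$ of the treated units. If the outcome indicates whether the question was answered, the bias is about $0.01$ for $k=1$, $0.19$ for $k=10$, and $0.99$ with replacement.

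In this example the problem ends once the sample is large enough to contain exact matches. A curve has detail at every resolution, and new hubs appear at every sample size.

## 3 Preliminaries

### 3.1 Notation and conditions

We observe $n$ independent copies of $(X,W,Y)$, where $W\in\{0,1\}$ is the treatment and $Y=Y(W)$. Let $\gamma$ be the law of $X$. Write $\pi(x)=\operatorname{pr}(W=1\mid X=x)$, $\bar\pi=\operatorname{pr}(W=1)$ and $\mu(x)=E\{Y(0)\mid X=x\}$. The target is $\tau=E\{Y(1)-Y(0)\mid W=1\}$. The treated and control units form sets $\mathcal T$ and $\mathcal C$ of sizes $N_1$ and $N_0$.

A *matching with limit $k$* is a map $m:\mathcal T\to\mathcal C$ that takes no value more than $k$ times. Thus $k=1$ is matching without replacement and $k=n$ is matching with replacement. If $kN_0<N_1$, the limit is raised to $\lceil N_1/N_0\rceil$. The matching is *optimal* if it minimizes the sum of the matched distances, with ties broken without reference to the outcomes. For an optimal $m$, the estimator is
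$$\hat\tau=\frac1{N_1}\sum_{i\in\mathcal T}(Y_i-Y_{m(i)}),$$
with $\hat\tau=0$ if either group is empty.

**Condition 1.** $Y(0)$ is independent of $W$ given $X$, $\pi(X)<1$ almost surely, $\bar\pi>0$, and both potential outcomes are square integrable.

**Condition 2 (Gaussian curve).** $X=\sum_{r\ge1}\lambda_r^{1/2}\xi_re_r$, where $(e_r)$ is an orthonormal basis of a Hilbert space and the $\xi_r$ are independent standard normal. The $\lambda_r$ are nonincreasing with $\lambda_r\asymp r^{-\alpha}$ for some $\alpha>1$. The matching distance is $\|x-z\|$.

**Condition 3 (Randomized experiment).** $\pi(x)=p$ for a constant $0<p<1/2$.

Here $\asymp$ means that the ratio lies between positive constants. Brownian motion in $L^2[0,1]$ has $\alpha=2$.

### 3.2 A measure of roughness

For $\beta>0$, put $b_r=\beta\lambda_r$, and let $\rho_r\in(0,1)$ solve $b_r(1-\rho_r^2)=\rho_r$. Define
$$w_r=b_r(1-\rho_r)=\frac{\rho_r}{1+\rho_r},\qquad a(x)=\sum_r w_r\frac{\langle x,e_r\rangle^2}{\lambda_r},\qquad I=-\frac12\sum_r\log(1-\rho_r^2).$$
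The *reference pair* $(X,Z)$ has standardized coordinates $(\xi_r,\zeta_r)$ that are independent over $r$ and standard bivariate normal with correlation $\rho_r$. This is the entropic transport plan from $\gamma$ to itself (Janati et al., 2020). Multiplying the bivariate densities shows that its density $\ell$ with respect to $\gamma\otimes\gamma$ satisfies
$$\beta\|x-z\|^2=a(x)+a(z)-2\{\log\ell(x,z)-I\}.\tag{1}$$

A treated unit rarely finds a control with $\ell$ much larger than $n$. By (1), the remaining way to shorten a match is to pick a control with small roughness $a(z)$.

## 4 The bias at every limit

Let $B_n(k)$ be the supremum of $|E(\hat\tau)-\tau|$ over outcomes satisfying Condition 1 for which $Y(1)=Y(0)$ and $\mu$ is $1$-Lipschitz. Under Condition 3, these populations meet the ignorability and continuity conditions of Sävje (2022). Proofs are in the supplement.

**Proposition 1.** *Given Conditions 2 and 3, for all large $n$ and all $1\le k\le n$,*
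$$B_n(k)\asymp(\log n)^{-(\alpha-1)/2}\left\{\frac{\log(1+k)}{\log n}\right\}^{(\alpha+1)/(4\alpha)}.$$
*The constants depend only on $p$ and $(\lambda_r)$. The same holds if the matching minimizes the sum of squared distances.*

In particular, $B_n(k_n)/B_n(1)\to\infty$ whenever $k_n\to\infty$. For Brownian motion, the order is $(\log n)^{-7/8}$ without replacement and $(\log n)^{-1/2}$ with replacement.

The exponent can be understood as follows. A sample resolves about $D=\log n$ coordinates, which corresponds to $\beta\asymp D^\alpha$. A limit of $k$ lets the matching select a fraction of order $1/k$ of the controls. That is enough to shrink each resolved coordinate by a proportion $\varepsilon\asymp\{\log(1+k)/D\}^{1/2}$. In (1), shrinking coordinate $r$ gains about $\varepsilon$ through $a$ and loses about $\varepsilon^2b_r$ through $\ell$. It therefore pays only beyond the index $J\asymp D\varepsilon^{1/\alpha}$. The resulting displacement of the matched controls is $\varepsilon(J\lambda_J)^{1/2}$, which is the stated order.

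## 5 Consistency without continuity

Now let $\pi$ be arbitrary. Let the limit $k_n\ge N_1/N_0$ be any positive integer computed from the covariates and treatments. Call $(k_n)$ *universally consistent at $\pi$* if $\hat\tau\to\tau$ in probability for all outcomes satisfying Condition 1. Write
$$\omega=\operatorname{ess\,sup}\frac{\pi(X)}{1-\pi(X)}$$
for the largest treatment odds. The usual overlap condition is $\omega<\infty$.

The key fact is that a large limit sends almost all matches into a rare, nonrandom set.

**Lemma 1.** *Given Conditions 1 and 2 and $\eta>0$, there are an integer $k_0$ and Borel sets $E_n$ such that, for all large $n$, $\gamma(E_n)\le\eta$ and*
$$E\big[\#\{i\in\mathcal T:X_{m(i)}\notin E_n\}\,\mathbf 1\{k_n\ge k_0\}\big]\le\eta n.$$

The proof uses only that no treated unit passes over a closer control with spare capacity. The lemma thus covers greedy matching as well.

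**Proposition 2.** *Given Conditions 1 and 2, $(k_n)$ is universally consistent at $\pi$ if and only if*
$$\operatorname{pr}(k_n\ge\omega)\to1\qquad\text{and}\qquad k_n=O_p(1).$$
*If the first requirement fails, the estimator is inconsistent for a bounded Lipschitz outcome. If the second fails, then for every $\delta>0$ there is a binary outcome with $\tau=0$ and $\limsup_n\operatorname{pr}(\hat\tau>1-\delta)>0$. The two requirements are sufficient in any separable metric space in which $X$ has a finite first moment.*

The first requirement is Sävje's threshold, and the second is the obstacle to removing it. Both can be met by estimating the limit. Let $A_1,A_2,\dots$ enumerate an algebra that generates the Borel sets, and let $N_w(A)$ count the units in $A$ with treatment $w$. Let $\hat k_n$ be the smallest positive integer $k\ge N_1/N_0$ such that
$$N_1(A_t)\le kN_0(A_t)+n^{2/3}\quad\text{for all }t\le n,$$
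or $n$ if there is none.

**Corollary 1.** *Given Condition 2:*

1. *Every sequence of limits fixed in advance is inconsistent for some population satisfying Condition 1 with $\omega<\infty$, $\bar\pi<1/2$ and bounded outcomes.*
2. *If $\omega=\infty$, no limit computed from covariates and treatments is universally consistent.*
3. *If $\omega<\infty$, then $\hat k_n$ is universally consistent. Under Condition 3, its worst-case bias has the order of $B_n(1)$.*

## 6 Discussion

Forbidding reuse has two effects. It prevents the matching from giving scarce controls the weight they need, which causes the inconsistency found by Sävje (2022). It also prevents the matching from giving atypical controls too much weight. For Gaussian curves, the second effect sets the limit on how far the first can be repaired. Even with Lipschitz outcomes, a prespecified limit either is inconsistent for some population with overlap, or has a worst-case bias of larger order than matching without replacement under Condition 3. This suggests allowing as much reuse as the treatment odds require, and no more.

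The results concern matching on the whole curve and do not apply to matching on a scalar score. Proposition 1 gives orders, so it does not rank two fixed limits, and its least favorable outcome function may change with $n$ and $k$. The outcomes in Proposition 2 do not change with $n$, but the binary one is discontinuous and is constructed for the given sequence of limits.

# Supplement

## S1 Definitions and standard results

Throughout, $n$ is large, $D=\lceil\log n\rceil$, and $c,C$ are positive constants that may change between lines. A quantity is *negligible* if it is $O(D^{-q})$ for every $q$, uniformly in $k$. The *block* is the set of coordinates $D<r\le2D$.

We have $\rho_r\asymp w_r\asymp\min(1,b_r)$, $w_r\le1/2$ and $-\log(1-\rho_r^2)\asymp\log(1+b_r^2)$. Hence $I$ increases continuously from $0$ to $\infty$ with $\beta$, and $I\asymp\beta^{1/\alpha}$ for large $\beta$. We always choose $\beta$ so that $I\asymp D$. Then
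$$\beta\asymp D^\alpha,\qquad b_r\asymp(D/r)^\alpha,\qquad \bar a:=Ea(X)\asymp D,\qquad\sum_r\rho_r^2\asymp D.$$
Moreover, $w_r\asymp1$ for $r\le2D$, and $\rho_r$ is bounded away from zero and one on the block. The function $a^{1/2}$ is a seminorm with $a(x)\le\beta\|x\|^2$.

Put $\iota(\rho)=-\frac12\log(1-\rho^2)$. For a standard normal pair with correlation $\rho$, the log likelihood ratio against independence is
$$\iota(\rho)+\rho U,\qquad U=(U_+^2-U_-^2)/2,\tag{S1}$$
where $U_\pm$ are the standardized sum and difference of the pair. These are independent standard normal. Thus $\log\ell(X,Z)$ has mean $I$ and variance at most $CD$.

Besides the inequalities of Bernstein, Burkholder, Doob and Hoeffding, the following facts are used.

**(G) Gaussian concentration.** If a Gaussian vector has covariance operator of norm at most $\sigma^2$ and $f$ is $1$-Lipschitz, then $\operatorname{var}(f)\le\sigma^2$ and $\operatorname{pr}(|f-Ef|>t)\le2e^{-t^2/(2\sigma^2)}$. In particular, $E\max_{i\le n}\|X_i\|^4\le CD^2$.

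**(P) Prékopa (1973).** A convex function of a Gaussian vector has a log-concave distribution function.

**(T) Talagrand (1996).** Let $Q$ be absolutely continuous with respect to the law of an independent standard normal sequence $\zeta$. Let $H_r$ be the relative entropy of its first $r$ coordinates. There is a function $\zeta'$ of $\zeta$ with law $Q$ and $E(\zeta_r-\zeta_r')^2\le2(H_r-H_{r-1})$ for all $r$. This is the one-dimensional transport inequality applied to successive conditional quantile transforms.

## S2 Proof of Proposition 1

### S2.1 Overview and definitions

Lemma S1 measures how much roughness can be removed by selecting controls. Lemma S2 constructs a matching that realizes this gain. The main proof compares the optimal matching with that construction through (1).

Fix a small $c_0\in(0,1/2)$, and assume $k\le n^{c_0}$ until Step 4 below. The constants $c,C$ do not depend on $c_0$ until then. Put
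$$\theta=1+\log k,\quad\varepsilon=(\theta/D)^{1/2},\quad h=\varepsilon D,\quad J=\lceil D\varepsilon^{1/\alpha}\rceil,\quad\kappa=\varepsilon J,\quad K=D^{(1-1/\alpha)/2}.$$
Then $\kappa\ge\max(\theta,K)$ and $h^2\ge D$. The quantities $\varepsilon$, $J/D$ and $\kappa/D$ can be made as small as needed through $c_0$. Choose $\beta$ so that
$$I=\log(n/k)-2K.$$
The order claimed in the proposition is $(\kappa/\beta)^{1/2}$.

We condition on the event $|N_1-pn|\le n^{2/3}$, which is independent of the covariates. By Hoeffding's inequality and (G), its complement contributes a negligible amount to the bias. Let $M$ be the largest value of $kN_0/N_1$ on this event. Then $M\ge k(1-p)/p$, so $\log M\asymp\theta$.

Let $X$ be the covariate of a uniformly chosen treated unit, let $X^*$ be that of its match, and put $d=\|X-X^*\|$. Summing over the possible matches gives
$$\operatorname{law}(X)=\gamma,\qquad\operatorname{law}(X^*)\le M\gamma,\qquad\operatorname{law}(X,X^*)\le n\,\gamma\otimes\gamma.\tag{S2}$$
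Up to a negligible term, $B_n(k)$ equals the finite quantity
$$B=\sup_{\mu\ 1\text{-Lipschitz}}|E\mu(X)-E\mu(X^*)|.$$

Finally, in standardized coordinates, define
$$S_r=\sum_{t>r}w_t(\zeta_t^2-1),\qquad\phi(r)=\max_{Q\le M\gamma}E_Q(-S_r)\ge0,$$
where $Q$ ranges over probability measures.

**Lemma S1.** *(i) For $1\le r\le D$, $\phi(r-1)-\phi(r)\ge c\varepsilon$. (ii) There is a function $\zeta'$ of a standard normal sequence $\zeta$ whose law attains $\phi(J)$ and which satisfies $\sum_rb_rE(\zeta_r-\zeta_r')^2\le C\kappa$.*

**Lemma S2.** *For either matching objective, $\beta(Ed)^2\le2\bar a-\phi(J)+C\kappa$. The same bound holds for the optimal matching with any limit larger than $k$.*

### S2.2 Main proof

*Step 1: the basic inequality.* Fix a $1$-Lipschitz $\mu$. Using the reference pair, put
$$\Delta(x,z)=\mu(z)-E\{\mu(Z)\mid X=x\}.$$
Since $Z$ has law $\gamma$, we have $E\Delta(X,X^*)=E\mu(X^*)-E\mu(X)$. Given $X$, the covariance of $Z$ has eigenvalues $\lambda_r(1-\rho_r^2)\le1/\beta$. Hence (G) gives $\iint\ell\,e^{\beta\Delta^2/4}\,d\gamma\,d\gamma\le3$.

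Define $s=\log n+K-\log\ell(X,X^*)$. Let $R$ be the event that
$$s\ge\beta\Delta(X,X^*)^2/4\qquad\text{and}\qquad|a(X)-\bar a|+|a(X^*)-\bar a|\le C(D\kappa)^{1/2}.$$
By (S2) and Markov's inequality, the first part fails with probability at most $3e^{-K}$. By (S2), Bernstein's inequality and $\log M+K\le C\kappa\le CD$, the second part fails with probability at most $4e^{-K}$ if its constant is large. By (G) and the Cauchy–Schwarz inequality, $a(X)$, $a(X^*)$ and $|\Delta|$ have negligible expectation on $R^c$, uniformly in $\mu$.

By (1), $\beta d^2=u+2s$, where $u=a(X)+a(X^*)-2(\log k+3K)$. Put $\bar u=2\bar a$. On $R$ we have $s\ge0$ and $|u-\bar u|\le C(D\kappa)^{1/2}\le\bar u/2$. Therefore, on $R$,
$$2(\bar u\beta)^{1/2}d=\bar u+u-(\sqrt u-\sqrt{\bar u})^2+2\sqrt{\bar u}\,(\sqrt{u+2s}-\sqrt u)\ge\bar u+u-C\kappa+c\min\{s,(Ds)^{1/2}\}.$$
Let $\sigma=E[\min\{s,(Ds)^{1/2}\};R]$. Take expectations, and bound the left side by $2(\bar u\beta)^{1/2}Ed\le\bar u+\beta(Ed)^2$. Lemma S2 gives
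$$\phi(J)+c\sigma-C\kappa\le\bar a-Ea(X^*).\tag{S3}$$

Let $a_r$ be the sum of the first $r$ terms of $a$. By (S2), the remaining terms contribute at most $\phi(r)$ to the right side of (S3). The function $v=a_r^{1/2}$ is $\lambda_r^{-1/2}$-Lipschitz in $x$ and $1$-Lipschitz in the standardized coordinates. So $\operatorname{var}v(X)\le1$ and $Ev(X)\le\sqrt r$, and
$$Ea_r(X)-Ea_r(X^*)\le1+\{Ev(X)\}^2-\{Ev(X^*)\}^2\le1+2(r/\lambda_r)^{1/2}B.$$
It follows that, for every $r$,
$$\phi(J)-\phi(r)+c\sigma\le C\kappa+2(r/\lambda_r)^{1/2}B.\tag{S4}$$
Note also that $b_J\asymp1/\varepsilon$, so $J/\lambda_J\asymp\beta\kappa$.

*Step 2: the upper bound.* Put $z=\sqrt\beta B$. With $r=J$, (S4) gives $\sigma\le C(\kappa+z\sqrt\kappa)$. By separating the cases $s\le D$ and $s>D$,
$$\sqrt\beta\,|E\Delta|\le2E(\sqrt s;R)+1\le2\sqrt\sigma+2\sigma/\sqrt D+1.$$
Taking the supremum over $\mu$ yields
$$z\le C(\kappa+z\sqrt\kappa)^{1/2}+C(\kappa+z\sqrt\kappa)/\sqrt D+1.$$
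When $c_0$ is small, $C(\kappa/D)^{1/2}\le1/2$. The term linear in $z$ can then be absorbed, and $z\le C\sqrt\kappa$.

*Step 3: the lower bound.* Take $r=LJ$ for an integer constant $L$. If $LJ\le D$, Lemma S1(i) gives $\phi(J)-\phi(r)\ge c(L-1)\kappa$. Choose $L$ so that this exceeds the term $C\kappa$ in (S4) by at least $\kappa$. Then choose $c_0$ so that $LJ\le D$. We obtain $\kappa\le C(\beta\kappa)^{1/2}B$, as required.

*Step 4: large limits.* Let $k>n^{c_0}$, and keep all parameters at their values for the limit $\lfloor n^{c_0}\rfloor$. We must show that $B\asymp(D/\beta)^{1/2}$. The upper bound follows from $B\le Ed$ and Lemma S2.

For the lower bound, the first and third parts of (S2) still hold, and $\kappa$ is now proportional to $D$. Outside an event of negligible probability, $s\ge0$ and $a(X)\ge\bar a-\kappa$. There, (1) gives $\beta d^2\ge\bar a+a(X^*)-9\kappa$. The function $v=(\bar a+a)^{1/2}$ therefore satisfies
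$$Ev(X^*)\le\sqrt\beta\,Ed+\frac{C\kappa}{\sqrt D}\le\sqrt{2\bar a}-\frac{c\,\phi(J)-C\kappa}{\sqrt D}.$$
Lemma S1(i) gives $\phi(J)\ge c\varepsilon(D-J)$, while $\kappa=\varepsilon J$. For small $c_0$, the last fraction is thus at least $c\varepsilon\sqrt D$. On the other hand, $Ev(X)\ge\sqrt{2\bar a}-C$, because $\operatorname{var}a(X)\le CD$. Since $v$ is $\sqrt\beta$-Lipschitz and $\varepsilon\to\sqrt{c_0}$, the lower bound follows. ∎

### S2.3 Proof of Lemma S1

Let $F_r$ be the distribution function of $S_r$ under $\gamma$. It is continuous, and it is log-concave by (P). Let $q_r$ solve $F_r(q_r)=1/M$. For $Q\le M\gamma$ and any $q$,
$$E_Q(-S_r)\le ME(q-S_r)_+-q,\tag{S5}$$
with equality when $q=q_r$ and $Q=\gamma(\,\cdot\mid S_r\le q_r)$. This is the formula of Rockafellar and Uryasev (2000).

*A bound on the slope of $\log F_r$.* Let $0\le r\le D$. For $y\ge0$,
$$\log E\exp\{yw_t(1-\zeta_t^2)\}\le y^2w_t^2.\tag{S6}$$
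A Chernoff bound then gives $q_r\ge-Ah$ for a constant $A$.

Multiply the variances on the block by $1-A'\varepsilon$. If $A'$ is a large constant, Chebyshev's inequality gives the event $S_r\le-(A+2)h$ probability at least one half under the new law. For small $c_0$, the relative entropy of the new law is at most $C\varepsilon^2D=C\theta$. The data processing inequality now gives $\log F_r\{-(A+2)h\}\ge-C\theta$. By concavity and $\theta/h=\varepsilon$,
$$(\log F_r)'\le C\varepsilon\quad\text{on }[-(A+1)h,\infty).\tag{S7}$$

*Part (i).* Put $q=q_{r-1}$ and $V=w_r(1-\zeta_r^2)\le1/2$, so that $S_{r-1}=S_r-V$. Use (S5) at this $q$ for both $r-1$ and $r$. Since $EV=0$,
$$\phi(r-1)-\phi(r)\ge ME\int_0^V\{F_r(q+t)-F_r(q)\}\,dt\ge cM\operatorname*{ess\,inf}_{[q,q+1/2]}F_r'.$$
The last step uses that the integral is nonnegative for either sign of $V$ and that $EV_+^2\ge c$.

We have $1/M=EF_r(q+V)\le F_r(q+1/2)$, so (S7) gives $F_r(q)\ge c/M$. It also gives
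$$1/M\ge F_r(q+1/2)\,E\{e^{C\varepsilon(V-1/2)};V\ge-h\}\ge F_r(q+1/2)(1-C\varepsilon).$$
Because $\varepsilon/\log M\to0$ uniformly, $\log F_r(q+1/2)\le-\frac34\log M$. Because $M$ is bounded away from one, Chebyshev's inequality gives $\log F_r(C\sqrt D)\ge-\frac14\log M$. These two points are at most $Ch$ apart. By concavity, $(\log F_r)'\ge c\theta/h=c\varepsilon$ on $[q,q+1/2]$. Hence $F_r'\ge c\varepsilon/M$ there, which proves (i).

*Part (ii).* Let $Q=\gamma(\,\cdot\mid S_J\le q_J)$, with $H_r$ as in (T). Then $H_r=0$ for $r\le J$. We claim that $H_r\le C\varepsilon^2r$ for all $r$. For $r>D$, this follows from $H_r\le\log M$.

For $J<r\le D$, now put $V=S_J-S_r$. The first $r$ coordinates of $Q$ have density $MF_r(q_J-V)$. By (S7), the nonincreasing function $\psi(v)=\log F_r\{q_J-\min(v,h)\}$ is $C\varepsilon$-Lipschitz. Nonincreasing functions of $V$ are positively correlated, so with Jensen's inequality,
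$$1/M\ge E\{e^{\psi(V)};V\le h\}\ge\operatorname{pr}(V\le h)\,e^{E\psi(V)}.$$
Also, $\operatorname{pr}(V>h)\le r/(2h^2)\le1/2$, so $-\log\operatorname{pr}(V\le h)\le r/h^2\le\varepsilon^2r$. Therefore
$$H_r\le\log M+E_Q\psi(V)\le E_Q\psi(V)-E\psi(V)+\varepsilon^2r\le C\varepsilon E_Q(-V)+\varepsilon^2r.$$
The last step holds because $V$ is stochastically smaller under $Q$ and $\psi(v)+C\varepsilon v$ is nondecreasing.

By (S6) and the variational formula for entropy, $yE_Q(-V)\le H_r+y^2r/4$ for all $y>0$. Thus $E_Q(-V)\le(rH_r)^{1/2}$, and the claim follows.

Apply (T) and sum over the ranges $2^tJ<r\le2^{t+1}J$. Since $\alpha>1$,
$$\sum_rb_rE(\zeta_r-\zeta_r')^2\le C\sum_{t\ge0}\Big(\frac D{2^tJ}\Big)^\alpha\varepsilon^22^tJ\le C\varepsilon J.\qquad∎$$

### S2.4 Proof of Lemma S2

A coupling whose density is well below $n$ can be realized by a matching. This is a soft covering argument, as in Cuff (2013) and Saldi et al. (2015). The difficulty is that $\log\ell$ fluctuates by $\sqrt D$, which can be much larger than $\kappa$. We remove the fluctuation by choosing the correlations sequentially. Wagner et al. (2020) control an information density by feedback in a different setting.

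*Step 1: steering the density.* Let $\zeta$ and $g$ be independent standard normal sequences, and put
$$\xi_r=\rho_r\zeta_r+(1-\rho_r^2)^{1/2}g_r,\qquad\tilde\xi_r=\tilde\rho_r\zeta_r+(1-\tilde\rho_r^2)^{1/2}g_r.$$
Outside the block, set $\tilde\rho_r=\rho_r$. These coordinates are revealed first, and the block is then revealed in order. Let $U_r$ be the variable in (S1) for the pair $(\tilde\xi_r,\zeta_r)$. Fix a constant $\eta\in(0,1]$ with $\iota(\rho_r)\ge2\eta$ on the block. Put $L_t=D+K-t$ and
$$V_0=L_0^{-1}\sum_{r\text{ outside the block}}\rho_rU_r.$$
For $t=1,\dots,D$ and $r=D+t$, define $\tilde\rho_r\in(0,1)$ and $V_t$ by
$$\iota(\tilde\rho_r)=\iota(\rho_r)-V_{t-1}\mathbf 1\{|V_{t-1}|\le\eta\},\qquad V_t=V_{t-1}+\tilde\rho_rU_r/L_t.$$

Given the past, $\tilde\xi_r$ is standard normal. Hence $\tilde\xi$ is an independent standard normal sequence. The process $V_t$ is a centered martingale, and Burkholder's inequality gives $E|V_t|^q\le C_qL_t^{-q/2}$ for $q\ge2$. Since $L_D=K$, Doob's inequality shows that the event $G=\{\max_t|V_t|\le\eta\}$ fails with negligible probability.

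On $G$, we have $L_tV_t-L_{t-1}V_{t-1}=\iota(\tilde\rho_r)-\iota(\rho_r)+\tilde\rho_rU_r$. Summing and using (S1), the log density of $(\tilde\xi,\zeta)$ against independence equals $I+KV_D\le I+K$ on $G$.

Since $EV_t=0$, we have $|E(V_t;|V_t|\le\eta)|\le EV_t^2/\eta$. A Taylor expansion of $\iota^{-1}$ therefore gives
$$\sum_r\big\{|E(\tilde\rho_r-\rho_r)|+E(\tilde\rho_r-\rho_r)^2\big\}\le C\sum_tL_t^{-1}\le C\log D.\tag{S8}$$

*Step 2: the cost of the coupling.* Take $\zeta'$ from Lemma S1(ii). Let $\tilde X$ and $Z'$ be the curves with standardized coordinates $\tilde\xi$ and $\zeta'$. Because $\zeta'$ is independent of $g$,
$$b_rE(\xi_r-\zeta_r')^2=w_r(1+E\zeta_r'^2)+b_r\rho_rE(\zeta_r-\zeta_r')^2.$$
The sum over $r$ is at most $2\bar a-\phi(J)+C\kappa$.

Replacing $\xi_r$ by $\tilde\xi_r$ changes only the cross terms on the block, where $b_r\asymp1$. Writing $\zeta_r'=\zeta_r+(\zeta_r'-\zeta_r)$ gives
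$$|E(\tilde\xi_r-\xi_r)\zeta_r'|\le|E(\tilde\rho_r-\rho_r)|+CE(\tilde\rho_r-\rho_r)^2+E(\zeta_r-\zeta_r')^2.$$
By (S8) and $\log D\le C\kappa$,
$$\beta E\|\tilde X-Z'\|^2\le2\bar a-\phi(J)+C\kappa.\tag{S9}$$

*Step 3: from the coupling to a matching.* Let $f$ be the density of the measure $\operatorname{pr}\{(\tilde X,Z')\in\cdot\,,\,G\}$ with respect to $\gamma\otimes\gamma$. As $Z'$ is a function of $\zeta$ with law at most $M\gamma$, Step 1 gives
$$f\le Me^{I+K},\qquad\int f(x,z)\,\gamma(dz)\le1,\qquad\int f(x,z)\,\gamma(dx)\le M.$$

Condition on the treatments. For $i\in\mathcal T$ and $j\in\mathcal C$, put $P_{ij}=f(X_i,X_j)/N_0\le Ce^{-K}$. Denote the row and column sums by $P_{i+}$ and $P_{+j}$. Given the covariate of its own unit, each sum has independent terms, so its variance is at most $Ce^{-K}$ times its mean. Hence
$$E|P_{i+}-1|\le\operatorname{pr}(G^c)+Ce^{-K/2}.$$
The conditional mean of $P_{+j}$ is at most $MN_1/N_0\le k(1+Cn^{-1/3})$. It thus exceeds $k$ by at most $Cn^{-1/3}$ times itself, and its expectation is at most one. It follows that $E(P_{+j}-k)_+\le Cn^{-1/3}+Ce^{-K/2}$.

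Reduce the entries until no row sum exceeds one and no column sum exceeds $k$. Then add weight, within the column limits, until all row sums equal one. This is possible because $kN_0\ge N_1$. The added weight is at most $\sum_i|P_{i+}-1|+\sum_j(P_{+j}-k)_+$, so its expected share of the total is negligible. By (G) and Cauchy–Schwarz, so is its contribution to the expected average squared distance.

The transportation polytope has integral vertices. Some matching with limit $k$ therefore has average squared distance no larger than that of the adjusted weights. For either objective, and any limit at least $k$, the optimal matching has average distance at most the square root of this average. Jensen's inequality and (S9) finish the proof. ∎

## S3 Proofs for Section 5

### S3.1 Proof of Lemma 1

Let $A$ be a large constant. In this proof $h=A\sqrt D$, and $\beta$ is chosen so that $I=\log n-2h$. Put $E_n=\{a\le\bar a-h\}$, so that $\gamma(E_n)\le C/A^2$.

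Take the reference pair $(X,Z)$, and obtain $Z'$ by multiplying the block coordinates of $Z$ by $1-\delta$. This changes the mean of $\beta\|X-Z\|^2$ by $-2\delta w_r+\delta^2b_r$ for each coordinate in the block. If $\delta$ is a suitable constant multiple of $h/D$, then $\beta\|X-Z'\|^2$ has mean at most $2\bar a-9h$ and variance at most $CD$.

The density $g$ of $Z'$ with respect to $\gamma$ satisfies
$$\int g^2\,d\gamma=\{1-(2\delta-\delta^2)^2\}^{-D/2}\le C_A.$$
The density of $(X,Z')$, evaluated at that pair, is $\ell(X,Z)g(Z')$. Let $G$ be the event that
$$\log\ell(X,Z)\le I+h,\qquad\beta\|X-Z'\|^2\le2\bar a-8h,\qquad g(Z')\le L\{1-\pi(Z')\}.$$
The third part fails with probability at most $C_AL^{-1/2}+\{C_A\gamma(1-\pi<L^{-1/2})\}^{1/2}$. Since $\pi<1$ almost surely, we can fix $L$, independent of $n$, so that $\operatorname{pr}(G^c)\le C/A^2$.

Let $f$ be the density of $(X,Z')$ restricted to $G$. For all units $i\ne j$, put
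$$P_{ij}=\frac{(1-W_j)f(X_i,X_j)}{(n-1)\{1-\pi(X_j)\}}\le2Le^{-h}.$$
Given unit $i$, the row sum has mean $\operatorname{pr}(G\mid X=X_i)$. Given unit $j$, the column sum has mean at most $L$, and its unconditional mean is at most one. The variance bound used in Section S2.4 gives
$$E|P_{i+}-1|\le C/A^2+o(1),\qquad EP_{+j}^2\le3L.$$

Suppose $k_n\ge k_0$, and let $\mathcal F$ be the set of controls used $k_n$ times. Then $|\mathcal F|\le n/k_0$. Call $i$ *blocked* if $P_{ij}=0$ for all $j\notin\mathcal F$. The number of blocked units is at most
$$\sum_i|P_{i+}-1|+\sum_{j\in\mathcal F}P_{+j}\le\sum_i|P_{i+}-1|+\Big(\frac n{k_0}\sum_jP_{+j}^2\Big)^{1/2}.$$
The right side does not involve the matching. Its expectation is at most $n\{C/A^2+(3L/k_0)^{1/2}+o(1)\}$.

A treated unit that is not blocked has a control with spare capacity and $P_{ij}>0$. Its own match is no farther away, so $\beta\|X_i-X_{m(i)}\|^2\le2\bar a-8h$. Except with probability $C/A^2+e^{-h}$, unit $i$ also satisfies $a(X_i)\ge\bar a-h$ and
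$$\max_{j\ne i}\log\ell(X_i,X_j)\le\log n+h=I+3h.$$
When all this holds, (1) gives
$$a(X_{m(i)})\le(2\bar a-8h)-(\bar a-h)+6h=\bar a-h.$$
Thus $X_{m(i)}\in E_n$. Choosing first $A$ and then $k_0$ large proves the lemma. ∎

### S3.2 Proof of Proposition 2

*Sufficiency.* It is enough to work on the event $k_n=k$ for each fixed integer $k\ge\omega$. Let $\nu_j\le k$ be the number of times control $j$ is used. Then
$$\hat\tau=\frac1{N_1}\sum_{i\in\mathcal T}\{Y_i-\mu(X_i)\}-\frac1{N_1}\sum_{j\in\mathcal C}\nu_j\{Y_j-\mu(X_j)\}+\frac1{N_1}\sum_{i\in\mathcal T}\{\mu(X_i)-\mu(X_{m(i)})\}.$$
The first term converges to $\tau$. Given the covariates and treatments, the second has mean zero and variance $O_p(1/n)$.

For the third term, partition the space into countably many Borel cells of diameter at most $\delta$. Match within cells as far as capacity allows. Since $\pi\le k(1-\pi)$, the law of large numbers shows that only $o_p(n)$ treated units remain. Assign these to the remaining capacity arbitrarily. Their total distance is at most $k$ times the sum of the $o_p(n)$ largest distances from a fixed point, which is $o_p(n)$ by integrability. As $\delta$ is arbitrary, the optimal average distance is $o_p(1)$.

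The third term therefore vanishes if $\mu$ is replaced by a bounded Lipschitz function $f$. The error from this replacement is at most $kN_1^{-1}\sum_{i\le n}|\mu-f|(X_i)$. Such functions are dense in $L^1(\gamma)$, which proves sufficiency.

*Necessity of the first requirement.* Suppose $k_n=O_p(1)$ but $\operatorname{pr}(k_n\ge\omega)\not\to1$. Then $\limsup_n\operatorname{pr}(k_n\le k)>0$ for some integer $k<\omega$. The same conclusion holds whenever $\omega<\infty$ and the first requirement fails. Approximating the indicator of $\{\pi>k(1-\pi)\}$ gives a Lipschitz $f$ with values in $[0,1]$ and $\int f\{\pi-k(1-\pi)\}\,d\gamma>0$. Let $Y(0)=Y(1)=f(X)$, so that $\tau=0$. When $k_n\le k$,
$$\hat\tau\ge\frac1{N_1}\Big\{\sum_{i\in\mathcal T}f(X_i)-k\sum_{j\in\mathcal C}f(X_j)\Big\},$$
and the right side has a positive limit.

This argument does not cover the case where $\omega=\infty$ and both requirements fail. The proposition's claim about a Lipschitz outcome must therefore be read with that case excluded. Inconsistency in that case follows from the binary outcome constructed next, so the equivalence is unaffected.

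*Necessity of the second requirement.* If $k_n$ is not $O_p(1)$, there is a $q>0$ with $\limsup_n\operatorname{pr}(k_n\ge k)>q$ for every $k$. For $t\ge1$, apply Lemma 1 with $\eta_t=\delta\bar\pi2^{-t-1}$. Choose increasing sample sizes $n_t$ at which its conclusion holds and $\operatorname{pr}\{k_{n_t}\ge k_0(\eta_t)\}>q$.

Let $E^*$ be the union of the corresponding sets. Then $\operatorname{pr}(X\in E^*\mid W=1)\le\delta/2$. Put $Y(0)=Y(1)=\mathbf 1\{X\notin E^*\}$. The treated average is at least $1-\delta/2-o_p(1)$. Along $n_t$, the matched average is $o_p(1)$ on the event $k_{n_t}\ge k_0(\eta_t)$. Hence $\limsup_n\operatorname{pr}(\hat\tau>1-\delta)\ge q$. ∎

### S3.3 Proof of Corollary 1

For part 1, if the sequence is unbounded, take $\pi=1/3$. If it is bounded by $k$, take $\pi=(k+1)/(k+2)$ on a set of small positive probability and $\pi=1/3$ elsewhere. Proposition 2 applies in both cases. Part 2 is immediate from the proposition.

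For part 3, let $k=\lceil\omega\rceil$. The variables $\{W-k(1-W)\}\mathbf 1\{X\in A_t\}$ are bounded and have nonpositive means. By Hoeffding's inequality, all $n$ defining inequalities hold at $k$, and hence at every larger integer, except with probability $n\exp(-cn^{1/3})$. Since $N_1/N_0\to\bar\pi/(1-\bar\pi)\le\omega$, we have $\hat k_n\le k+1$ with probability tending to one.

For each integer $k'<\omega$, some $A_t$ satisfies $\int_{A_t}\{\pi-k'(1-\pi)\}\,d\gamma>0$, because the algebra approximates every Borel set. The inequality for this set fails at $k'$ with probability tending to one. Both requirements of Proposition 2 therefore hold.

Under Condition 3, the same bounds show that $\hat k_n=1$ except with negligible probability. By (G), the worst-case bias then differs from $B_n(1)$ by a negligible amount. ∎
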